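\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\hT}{\widehat{\mathbf{T}}}
\newcommand{\nn}[1]{\lVert #1\rVert_n}
\newcommand{\ASCI}{\texttt{ASCI}}
\newcommand{\ASCIFIT}{\texttt{ASCIFIT}}
\newcommand{\topic}[1]{\medskip\noindent\underline{\textbf{#1:}}\par\nopagebreak\smallskip}
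\title{\bf A Short Proof of the Risk Bound for\\ Adversarial Sign-Corrupted Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial sign-corrupted isotonic (\ASCI) regression, a positive increasing signal is observed in Gaussian noise of unknown variance, after an adversary has flipped any signs it likes. Shrotriya and Neykov showed that their three-step estimator, \ASCIFIT, is well defined with high probability and attains the $n^{-2/3}$ rate of ordinary isotonic regression. We give a short, self-contained proof of this result. We solve the moment equation for the variance in a small interval around the true value, so that one deterministic argument yields the existence, uniqueness and accuracy of the estimator. We also prove the isotonic risk bound that the original analysis imports, by attaching two random walks with negative drift to each level of the signal. The resulting theorem holds in finite samples and has a slightly smaller failure probability.
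\end{abstract}

\tableofcontents

\section{Introduction}

Isotonic regression is the problem of recovering an increasing vector $\bmu=(\mu_1,\ldots,\mu_n)^\top$ from responses $\mu_i+\varepsilon_i$. If the errors are independent $\mathcal N(0,\sigma^2)$ variables and $\mu_n-\mu_1$ is bounded, least squares has mean squared error of order at most $n^{-2/3}$, and it requires no knowledge of $\sigma$. This paper concerns a variant in which the signs of the responses cannot be trusted.

\subsection{The \ASCI{} model}

The following model is due to \citet{SN22}.

\begin{definition}[\ASCI{} regression]\label{def:asci}
Let $\eta>0$ be known and $\sigma>0$ unknown. The data are
\[
R_i=\xi_i(\mu_i+\varepsilon_i),\qquad i\in[n],
\]
where $\eta\le\mu_1\le\dots\le\mu_n$, the errors $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$, and the signs $\xi_i\in\{-1,1\}$ may depend in any way on the signal and the errors.
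\end{definition}

Taking absolute values removes the adversary, at the price of a bias that depends on $\sigma$. The \ASCIFIT{} procedure therefore fits an isotonic regression to the $|R_i|$, estimates $\sigma$ from a moment equation, and then undoes the bias. The main result of \citet[Theorem~9, with Theorems~7 and~8]{SN22} says that, with high probability, the moment equation has exactly one root, this root is close to $\sigma$, and the final estimate converges at the classical rate.

\subsection{Motivation and focus}

Much of the original proof goes into showing that the root exists. The intermediate value theorem is applied on an interval that starts at zero, so one must find the sign of the estimating function at zero. This takes several identities for projections onto monotone cones, a lower bound on the variance of a Folded Normal variable, and a separate concentration bound. A further lemma then keeps the root away from zero and infinity before its rate can be derived. The rate itself comes from a theorem of \citet{Zhang02}.

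\begin{tcolorbox}
\textbf{Core question:} \emph{Can the guarantees for \ASCIFIT{} be derived briefly from first principles, with no separate argument for the existence of the root?}
\end{tcolorbox}

\subsection{Prior and related work}

\topic{Sign-corrupted isotonic regression}
The closest work is \citet{SN22}, which contains the only earlier proof that we know of. Besides the model and the estimator, we take three ideas from it: to prove that the estimating function is monotone by implicit differentiation, to compare \ASCIFIT{} with the oracle that knows $\sigma$, and to control the random terms by Markov's and Chebyshev's inequalities. We use none of its lemmas. That paper also gives a minimax lower bound, which we do not revisit. Trapping the root of a monotone estimating equation on either side of the true parameter is a textbook method; see \citet[Lemma~5.10]{vdV98}.

\topic{Risk bounds in isotonic regression}
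The risk bound that we need is due to \citet{MW00} for Gaussian errors and to \citet{Zhang02} for much more general errors. Zhang's argument rests on the min-max formula and is presented in the survey of \citet{GS18}. \citet{Cha14} treats Gaussian errors through localized Gaussian processes, \citet{YB19} obtain a sub-Gaussian bound with extra logarithmic factors, and \citet{Bar26} gives $\ell_1$ bounds under heteroscedasticity.

Our proof of this bound combines three known devices. We work level by level, as in the inverse process method \citep{Gro85,Dur07}. We offset the noise by part of the squared loss, as in \citet{LRS15}. We bound the maximum of a random walk with negative drift by an exponential supermartingale, as in \citet{Kin64}. We have not seen this combination elsewhere. It uses sub-Gaussian tails, which are available here but which Zhang does not require.

\subsection{Main contributions}

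We prove all three guarantees for \ASCIFIT{} (Theorem~\ref{thm:main}), for the same estimator and under the same assumptions. The proof has two independent parts.
\begin{itemize}
\item \textbf{Existence and accuracy in one step:} Proposition~\ref{prop:det} locates the root directly in a short interval around the truth. The analysis at zero and the preliminary bounds on the root are no longer needed. The argument is deterministic and uses no property of isotonic regression.
\item \textbf{A direct proof of the isotonic rate:} Proposition~\ref{prop:iso} replaces the appeal to Zhang's theorem. It needs neither the min-max formula nor entropy bounds, and it loses no logarithmic factor.
\end{itemize}
The most advanced tool that we use is the maximal inequality for nonnegative supermartingales.

\subsection{Organization of the paper}

Section~\ref{sec:proc} recalls \ASCIFIT{} and explains the idea of the proof. Section~\ref{sec:upper} states the results, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:prelim} contains two lemmas, and Appendix~\ref{app:proofs} completes the proofs.

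\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $a\vee b=\max\{a,b\}$. Vectors are set in bold, and $\nn{\mathbf x}^2=\frac1n\sum_{i=1}^n x_i^2$. ``Increasing'' is meant in the weak sense. The standard normal density and distribution function are $\phi$ and $\Phi$, and $p(x)=2\Phi(x)-1$.

\section{\ASCIFIT: The estimation procedure}\label{sec:proc}

The bias of $|R_i|$ is described by the mean of the Folded Normal distribution; see \citet{TBH14} for background.

\begin{definition}[Folded Normal mean and its clipped inverse]
Let $Z\sim\mathcal N(0,1)$. For $u>0$, $s\ge0$ and $t\in\R$, put
\[
f(u,s)=\E|u+sZ|,\qquad m(t,s)=\min\{u\ge\eta: f(u,s)\ge t\}.
\]
\end{definition}

The function $f$ is continuous, and $f(u,s)\ge f(u,0)=u$. For $s>0$ we have $f(u,s)=u\,p(u/s)+2s\,\phi(u/s)$, and so
\begin{equation}\label{eq:df}
\partial_u f=p(u/s)\in(0,1),\qquad \partial_s f=2\phi(u/s)>0.
\end{equation}
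Thus $f$ is strictly increasing in each argument, and $m(t,s)$ is the quantity written $f^{-1}(t\vee f(\eta,s),s)$ by \citet{SN22}. In our notation their procedure reads as follows.

\begin{tcolorbox}[colframe=blue!25,colback=blue!5,coltitle=black,title={\textbf{The \ASCIFIT{} estimator}}]
\textbf{Step I (Isotonic fit).} Set $T_i=|R_i|$. Let $\hT$ be the Euclidean projection of $\bT$ onto the cone of increasing vectors.

\medskip
\textbf{Step II (Moment equation).} Let $\widehat\sigma$ be the solution $s\ge0$ of
\begin{equation}\label{eq:moment}
G(s):=s^2+\frac1n\sum_{i=1}^n m(\widehat T_i,s)^2=\nn{\bT}^2.
\end{equation}

\textbf{Step III (Bias correction).} Return $\widehat\mu_i=m(\widehat T_i,\widehat\sigma)$ for $i\in[n]$.
\end{tcolorbox}

Whatever the adversary does, the variables $T_i=|\mu_i+\varepsilon_i|$ are independent, with means $\theta_i:=f(\mu_i,\sigma)$. Write $V=\mu_n-\mu_1$. By \eqref{eq:df} and the constraint $\mu_i\ge\eta$,
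\begin{equation}\label{eq:theta}
\theta_1\le\dots\le\theta_n,\qquad \theta_n-\theta_1\le V,\qquad m(\theta_i,\sigma)=\mu_i.
\end{equation}

\subsection{Intuition for the proof}

\topic{Intuition for Step I}
Two increasing vectors each cross a given level at most once. The indices at which $\hT$ and $\bth$ lie on opposite sides of that level therefore form an interval with one nonrandom endpoint, and the noise summed over this interval is a position of a random walk. After we subtract a drift of order $\lambda$, the maximum of the walk has mean of order $\sigma^2/\lambda$. The levels that the signal visits have total length at most $V$, and the drift costs about $n\lambda^2$. Balancing $\sigma^2V/\lambda$ against $n\lambda^2$ gives the rate $\lambda^2=(\sigma^2V/n)^{2/3}$.

\topic{Intuition for Steps II and III}
The convenient parameter is the variance. When $s^2$ grows, $m(t,s)^2$ falls by only a fraction of the same amount. As a function of $s^2$, then, $G$ has slope bounded away from zero on every bounded interval. Also, $s=\sigma$ almost solves \eqref{eq:moment} when $\hT$ is close to $\bth$. These two facts force an exact solution to lie near $\sigma$.

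\section{Analysis of \ASCIFIT: Upper bounds}\label{sec:upper}

We first treat Steps II and III. They feel the noise only through the error of the first step and the error of the empirical second moment. Define
\begin{equation}\label{eq:ABh}
\begin{gathered}
A=\frac{\nn{\hT-\bth}}{p(\eta/\sigma)},\qquad
B=\bigl|\nn{\bT}^2-\sigma^2-\nn{\bmu}^2\bigr|,\\
\kappa=1+\frac{6\sigma^2}{\eta^2},\qquad
h=\kappa\bigl(A^2+2A\nn{\bmu}+B\bigr).
\end{gathered}
\end{equation}

\begin{proposition}[Steps II and III are stable]\label{prop:det}
If $h\le\sigma^2$, then \eqref{eq:moment} has exactly one root $\widehat\sigma$ in $[0,\infty)$, and
\[
\widehat\sigma\le\nn{\bT},\qquad
|\widehat\sigma^2-\sigma^2|\le h,\qquad
\nn{\widehat{\bmu}-\bmu}\le A+\frac{h}{2\eta}.
\]
\end{proposition}

This holds for arbitrary vectors $\bT,\hT\in\R^n$, and it shows explicitly how the constants depend on $\eta$. Chebyshev's inequality will control $B$. To control $A$, we introduce the rate
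\[
r_n=\Bigl(\frac{\sigma^2V}{n}\Bigr)^{2/3}+\frac{\sigma^2(1+\log n)}{n}.
\]

\begin{proposition}[$\hT$ is close to $\bth$]\label{prop:iso}
In the \ASCI{} model, $\E\nn{\hT-\bth}^2\le40\,r_n$ for every $n\ge1$.
\end{proposition}

Up to its constant, this is a case of \citet[Theorem~2.2]{Zhang02}; our contribution is the proof. Together the two propositions give the main theorem.

\begin{theorem}[Guarantees for \ASCIFIT]\label{thm:main}
For all $\eta,\psi,\Psi,C>0$ there are constants $c,K>0$, depending only on these four numbers, with the following property. In the \ASCI{} model, suppose that $\psi\le\sigma\le\Psi$ and $\nn{\bmu}^2\le C$. Let $\delta,\gamma>0$ satisfy
\[
\rho:=\bigl(\delta r_n+\gamma^2/n\bigr)^{1/2}\le c.
\]
Then, with probability at least $1-\delta^{-1}-\gamma^{-2}$, all of the following hold:
\begin{enumerate}
\item[\textup{(i)}] equation \eqref{eq:moment} has exactly one root $\widehat\sigma\ge0$, and it lies in $[0,\nn{\bT}]$;
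\item[\textup{(ii)}] $|\widehat\sigma-\sigma|\le K\bigl((\delta r_n)^{1/2}+\gamma n^{-1/2}\bigr)$;
\item[\textup{(iii)}] $\nn{\widehat{\bmu}-\bmu}^2\le K\bigl(\delta r_n+\gamma^2/n\bigr)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statements]
\citet{SN22} use the rate
\[
r_{n,2}=\min\Bigl\{2C_2^2\sigma^2,\ \frac{27}{4}C_2^{4/3}\Bigl(\frac{\sigma^2V}{n}\Bigr)^{2/3}+2C_2^2\,\frac{\sigma^2(1+\log n)}{n}\Bigr\},
\]
where $C_2$ is an absolute constant. They impose the same bounds on $\sigma$ and $\nn{\bmu}$, and they take $n$ large with $r_{n,2}=o(1)$, $\delta=o(1/r_{n,2})$ and $\gamma=o(n^{1/2})$. Because $\sigma\ge\psi$, the minimum is eventually attained by its second entry. From then on $r_{n,2}$ and $r_n$ agree up to absolute factors, so $\rho\to0$. Hence (i), (ii) and (iii) imply their Theorems~7, 8 and~9, respectively, with $\gamma^{-2}$ in place of $2\gamma^{-2}$ in the failure probability. Their implicit constants also depend on $\eta,\psi,\Psi,C$; see their Remark~6 and Appendix~D.
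\end{remark}

\section{Conclusion}\label{sec:concl}

We have derived the guarantees for \ASCIFIT{} from one lemma about the Folded Normal mean and one about random walks. Proposition~\ref{prop:det} does not use the ordering of the $\mu_i$. Step I may therefore be replaced by any estimator of $\bth$, such as one suited to another shape constraint, and its error carries over through \eqref{eq:ABh}. The known lower bound $\eta$ remains essential to our argument, and we do not know the best dependence on $\eta$ as it tends to zero.

\appendix

\section{Mathematical preliminaries}\label{app:prelim}

\subsection{Properties of the clipped inverse}

\begin{lemma}[Increments of $m$]\label{lem:m}
The function $m$ is continuous on $\R\times[0,\infty)$. For all $t,t'\in\R$, $s>0$ and $0\le s_1\le s_2$,
\begin{align}
|m(t,s)-m(t',s)|&\le\frac{|t-t'|}{p(\eta/s)},\label{eq:mt}\\
0\le m(t,s_1)^2-m(t,s_2)^2&\le\frac{3s_2^2}{3s_2^2+\eta^2}\,(s_2^2-s_1^2).\label{eq:ms}
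\end{align}
\end{lemma}

\begin{proof}
We have $\{m<u\}=\{(t,s):f(u,s)>t\}$ for $u>\eta$, and $\{m>u\}=\{(t,s):f(u,s)<t\}$ for $u\ge\eta$. These sets are relatively open and $m\ge\eta$, so $m$ is continuous.

For $x>0$, the inequality $e^z\ge1+z$ gives the classical bound \citep[cf.][26.2.11]{AS64}
\[
p(x)=2\phi(x)\int_0^x e^{(x^2-y^2)/2}\,dy\ \ge\ 2x\phi(x)\Bigl(1+\frac{x^2}{3}\Bigr).
\]
Let $s>0$. Where $t>f(\eta,s)$, we have $f(m,s)=t$. Differentiating this implicitly by \eqref{eq:df}, and writing $x=m/s\ge\eta/s$, we get
\[
0\le\partial_t m=\frac1{p(x)}\le\frac1{p(\eta/s)},\qquad
0\le-\partial_s(m^2)=2s\,\frac{2x\phi(x)}{p(x)}\le2s\,\frac{3s^2}{3s^2+\eta^2}.
\]
Where $t<f(\eta,s)$, we have $m=\eta$, so both derivatives vanish and obey the same bounds. A line parallel to either axis meets the curve $t=f(\eta,s)$ at most once. Since $m$ is continuous, we may integrate along such lines, which gives \eqref{eq:mt} and \eqref{eq:ms}.
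\end{proof}

\subsection{Random walks with negative drift}

We use the inequality of \citet{Vil39}: a nonnegative supermartingale $(N_\ell)$ with $N_0=1$ satisfies $\Prob(\max_\ell N_\ell\ge y)\le1/y$ for all $y>0$.

\begin{lemma}[Expected maximum]\label{lem:walk}
Let $X_1,\ldots,X_q$ be independent, with $\E e^{uX_j}\le e^{u^2\sigma^2}$ for all $u\in\R$. Put $S_\ell=X_1+\dots+X_\ell$ and $S_0=0$. Then for every $a>0$,
\[
\E\max_{0\le\ell\le q}(S_\ell-2a\ell)\le\frac{\sigma^2}{a}\,e^{-a^2/\sigma^2}.
\]
\end{lemma}

\begin{proof}
Taking $u=a/\sigma^2$ shows that $N_\ell=e^{a(S_\ell-a\ell)/\sigma^2}$ is a supermartingale. If $S_\ell-2a\ell\ge x>0$, then $\ell\ge1$, and hence $N_\ell\ge e^{a(x+a)/\sigma^2}$. So the maximum is at least $x$ with probability at most $e^{-a(x+a)/\sigma^2}$. Integrate over $x>0$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:det}}

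\begin{proof}
By Lemma~\ref{lem:m}, $G$ is continuous and
\begin{equation}\label{eq:slope}
G(s_2)-G(s_1)\ge\frac{s_2^2-s_1^2}{1+3s_2^2/\eta^2},\qquad 0\le s_1\le s_2.
\end{equation}
In particular \eqref{eq:moment} has at most one root. Any root is at most $\nn{\bT}$, because $G(s)\ge s^2$.

Let $\widetilde\mu_i=m(\widehat T_i,\sigma)$. Since $\mu_i=m(\theta_i,\sigma)$, inequality \eqref{eq:mt} gives $\nn{\widetilde{\bmu}-\bmu}\le A$. As $G(\sigma)=\sigma^2+\nn{\widetilde{\bmu}}^2$, it follows that
\[
\bigl|G(\sigma)-\nn{\bT}^2\bigr|\le\bigl|\nn{\widetilde{\bmu}}^2-\nn{\bmu}^2\bigr|+B\le A^2+2A\nn{\bmu}+B=h/\kappa.
\]
Put $s_\pm=\sqrt{\sigma^2\pm h}$. These points are well defined and lie in $[0,\sqrt2\,\sigma]$, because $h\le\sigma^2$. On that interval the denominator in \eqref{eq:slope} is at most $\kappa$, so
\[
G(s_-)\le G(\sigma)-h/\kappa\le\nn{\bT}^2\le G(\sigma)+h/\kappa\le G(s_+).
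\]
By the intermediate value theorem there is a root $\widehat\sigma\in[s_-,s_+]$, and so $|\widehat\sigma^2-\sigma^2|\le h$.

Finally, \eqref{eq:ms} gives $|\widehat\mu_i^2-\widetilde\mu_i^2|\le|\widehat\sigma^2-\sigma^2|\le h$. Dividing by $\widehat\mu_i+\widetilde\mu_i\ge2\eta$, we obtain $|\widehat\mu_i-\widetilde\mu_i|\le h/(2\eta)$ for every $i$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iso}}

\begin{proof}
Write $w_i=T_i-\theta_i$ and $\Delta_i=\widehat T_i-\theta_i$. Let $(T_i',\varepsilon_i')$ be an independent copy of $(T_i,\varepsilon_i)$. Jensen's inequality, symmetry, and the bound $|T_i-T_i'|\le|\varepsilon_i-\varepsilon_i'|$ give, for all $u\in\R$,
\[
\E e^{uw_i}\le\E\cosh\bigl(u(T_i-T_i')\bigr)\le\E\cosh\bigl(u(\varepsilon_i-\varepsilon_i')\bigr)=e^{u^2\sigma^2}.
\]
So Lemma~\ref{lem:walk} applies to the independent variables $w_i$, and also to their negatives. For each level $t\in\R$, define
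\[
\chi_i(t)=\ind\{\widehat T_i>t\}-\ind\{\theta_i>t\},\qquad
a(t)=\lambda+\tfrac12\operatorname{dist}\bigl(t,[\theta_1,\theta_n]\bigr),
\]
where $\lambda=(\sigma^2V/n)^{1/3}\vee(\sigma/\sqrt n)$. Note that $\int\chi_i(t)\,dt=\Delta_i$ and $\lambda^2\le r_n$.

\medskip\noindent
(\emph{One level.}) Fix $t$. Let $k=\#\{i:\theta_i\le t\}$, which is nonrandom, and $\widehat k=\#\{i:\widehat T_i\le t\}$. Both vectors are increasing, so $\chi_i(t)=\ind\{i>\widehat k\}-\ind\{i>k\}$. Hence $\sum_i w_i\chi_i(t)$ is the sum of the first $\ell=\sum_i|\chi_i(t)|$ terms of one of the two lists
\[
(w_k,w_{k-1},\ldots,w_1)\qquad\text{and}\qquad(-w_{k+1},-w_{k+2},\ldots,-w_n).
\]
Apply Lemma~\ref{lem:walk} to each list with $a=a(t)$, and let $M(t)$ be the sum of the two maxima. Both maxima are nonnegative (an empty list gives zero), so
\begin{equation}\label{eq:level}
\sum_i w_i\chi_i(t)\le M(t)+2a(t)\sum_i|\chi_i(t)|,\qquad
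\E M(t)\le\frac{2\sigma^2}{a(t)}\,e^{-a(t)^2/\sigma^2}.
\end{equation}

\medskip\noindent
(\emph{All levels.}) The function $|\chi_i|$ is the indicator of an interval with endpoints $\theta_i$ and $\widehat T_i$, and $2a(t)\le2\lambda+|t-\theta_i|$. Therefore
\[
\int2a(t)|\chi_i(t)|\,dt\le2\lambda|\Delta_i|+\tfrac12\Delta_i^2\le4\lambda^2+\tfrac34\Delta_i^2.
\]
Since $\hT$ is the projection of $\bT$ onto a convex set that contains $\bth$, we have $\langle\bT-\hT,\bth-\hT\rangle\le0$. This is the first inequality below, and the second follows by integrating \eqref{eq:level}:
\begin{equation}\label{eq:basic}
\sum_i\Delta_i^2\le\sum_i w_i\Delta_i\le\int M(t)\,dt+4n\lambda^2+\frac34\sum_i\Delta_i^2.
\end{equation}
On $[\theta_1,\theta_n]$, which has length at most $V$ by \eqref{eq:theta}, we have $a(t)=\lambda$. On each of the two remaining half-lines we substitute $y=a(t)/\sigma$. By Tonelli's theorem,
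\[
\E\int M(t)\,dt\le\frac{2\sigma^2V}{\lambda}+8\sigma^2\int_{\lambda/\sigma}^\infty\frac{e^{-y^2}}{y}\,dy\le2n\lambda^2+4\sigma^2(1+\log n).
\]
Here we used $\sigma^2V\le n\lambda^3$, and bounded the last integral by $\int_{1/\sqrt n}^1y^{-1}dy+\int_1^\infty e^{-y}dy\le\frac12(1+\log n)$. Rearranging \eqref{eq:basic} and taking expectations now gives
\[
\E\nn{\hT-\bth}^2\le24\lambda^2+\frac{16\sigma^2(1+\log n)}{n}\le40\,r_n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The variables $T_i^2=(\mu_i+\varepsilon_i)^2$ are independent, with means $\mu_i^2+\sigma^2$ and variances $4\mu_i^2\sigma^2+2\sigma^4$. Apply Markov's inequality with Proposition~\ref{prop:iso}, and Chebyshev's inequality to $\nn{\bT}^2$. With probability at least $1-\delta^{-1}-\gamma^{-2}$, we get both
\[
A^2\le\frac{40\,\delta r_n}{p(\eta/\Psi)^2}\qquad\text{and}\qquad
B^2\le\frac{\gamma^2(4C\Psi^2+2\Psi^4)}{n}.
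\]
On this event, if $\rho\le1$, then \eqref{eq:ABh} shows that $A\vee h\le K_0\rho$ for a constant $K_0$ depending only on $\eta,\psi,\Psi,C$. Take $c=\min\{1,\psi^2/K_0\}$. Then $h\le\psi^2\le\sigma^2$, so Proposition~\ref{prop:det} applies. It gives (i), together with
\[
|\widehat\sigma-\sigma|\le\frac{h}{\sigma}\le\frac{K_0}{\psi}\,\rho,\qquad
\nn{\widehat{\bmu}-\bmu}\le K_0\Bigl(1+\frac1{2\eta}\Bigr)\rho.
\]
Since $\rho\le(\delta r_n)^{1/2}+\gamma n^{-1/2}$, these bounds are (ii) and (iii).
\end{proof}

\end{document}
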